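\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\kr}{\kappa_{\rho}}
\newcommand{\RS}{R_{S,\rho}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Posterior Covariance Estimates\\ for Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the estimates of Cai, Chow and Xi for the posterior
covariance function of a Gaussian process. The estimates for small and for large
bandwidth turn out to be a single triangle inequality, applied to two functions
with the same interpolation error. The proof needs no preparatory lemma,
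multivariable calculus or matrix norm. It also sharpens the constants and extends
to nonsmooth kernels and noisy data. Two of the original inequalities require an
interchange of variables in one case, and we show by example that this correction
is necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $f$ be an unknown function on $\mathbb{R}^d$, observed without noise on a set
$S=\{s_1,\dots,s_r\}$ of $r\geq 1$ distinct points. Suppose that $f$ is given a
Gaussian process prior \cite{RW} with covariance
\begin{equation}
\label{eq:cov}
\kr(x,y)=\varphi(\norm{x-y}),\qquad \varphi(t)=e^{-t^2/(2\rho^2)},
\end{equation}
where $\rho>0$ is the \emph{bandwidth}. Write
$K_{UV}=[\kr(u,v)]_{u\in U,\,v\in V}$, identifying a point with the set that
contains only that point. The matrix $K_{SS}$ is invertible
\cite[Chapter~6]{Wendland}, and conditioning on the data produces the
\emph{posterior covariance function}
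\begin{equation}
\label{eq:R}
\RS(x,y)=\kr(x,y)-K_{xS}K_{SS}^{-1}K_{Sy}.
\end{equation}
This function is symmetric, and its diagonal $\Var(x)=\RS(x,x)$ is the posterior
variance. It is also the entrywise error of the Nystr\"om approximation \cite{WS}
with landmark set $S$.

Cai, Chow and Xi \cite{CCX} described where $|\RS|$ is large or small, and used the
description to build sparse corrections and preconditioners. Their main result
consists of three pointwise estimates: an upper and a lower bound suited to small
$\rho$ \cite[Theorems~3.3 and~3.5]{CCX}, and an upper bound suited to large $\rho$
\cite[Theorem~3.7]{CCX}. The first two come from the Cauchy--Schwarz inequality.
The third has a separate proof, which combines a vanishing theorem, a gradient
estimate for the kernel, a spectral norm estimate for the Jacobian of
$t\mapsto K_{tS}$, and the mean value inequality for $\RS$ in $\mathbb{R}^d$.

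Here all three are derived from one inequality for a finite sum, in a sharper form
(Theorem~\ref{thm:main}). The ideas involved have earlier sources. The inequality
is the classical bound for an interpolant by the Lebesgue function
\cite[Chapter~15]{Trefethen}; see \cite{DS} for kernel interpolation. Comparing $x$
with its nearest observation is the starting point of \cite[Theorem~3.7]{CCX}.
Differences of kernel values at a point and at a nearby landmark were used before
that in \cite[Theorem~3.2]{CNX} and \cite[Theorem~2.1]{CCXlowrank}, for different
estimates that involve the norm of the pseudoinverse of $K_{SS}$. Another standard
approach bounds the variance, that is, the squared power function
\cite{Wendland,LUH,JTW}, and reaches off-diagonal values through positive
semidefiniteness, as in \cite[Theorem~2.3]{JTW}. We will see that this last step
loses too much to give \cite[Theorem~3.7]{CCX}. We know of no earlier proof of the
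three estimates other than the original one.

Section~\ref{sec:prelim} examines an example that fixes the precise statement to be
proved. Section~\ref{sec:theory} contains the proof, recovers the results of
\cite{CCX} in each regime, and records an extension.
Section~\ref{sec:conclusion} concludes.

\paragraph{Notation}
For $1\leq p\leq\infty$, $\norm{\cdot}_p$ is the vector $p$-norm or the induced
matrix norm, and $\norm{\cdot}=\norm{\cdot}_2$. We set
$\dist(x,S)=\min_{s\in S}\norm{x-s}$ and
\[
w(y)=K_{SS}^{-1}K_{Sy},\qquad
\Lambda(y)=\norm{w(y)}_1,\qquad
\Gamma_p=\max_{y\in\mathbb{R}^d}\norm{w(y)}_p .
\]
The maximum exists because $w$ is continuous and tends to zero at infinity. The
function $\Lambda$ is the Lebesgue function of $S$, and
\begin{equation}
\label{eq:norms}
\Lambda(y)\leq\sqrt r\,\norm{w(y)}\leq\sqrt r\,\Gamma_2 .
\end{equation}
Numbered results of \cite{CCX} refer to the arXiv version.

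\section{Preliminary Observations}
\label{sec:prelim}
Take $d=1$, $S=\{0\}$ and $\rho=1/\sqrt2$, so that
\[
\RS(x,y)=e^{-(x-y)^2}-e^{-x^2-y^2},\qquad w(y)=e^{-y^2}.
\]
This example illustrates two points. Neither is used in the proofs.

\paragraph{The roles of $x$ and $y$}
Theorems~3.3 and~3.5 of \cite{CCX} assume that $\dist(x,S)$ \emph{or} $\dist(y,S)$
is at least $\sqrt2\hat\omega\rho$. Their first conclusions are, respectively,
\begin{align}
|\RS(x,y)|&\leq e^{-\omega^2}+\sqrt r\,e^{-\hat\omega^2}\norm{w(y)}
\qquad\text{if }\norm{x-y}\geq\sqrt2\omega\rho,\label{eq:printed1}\\
|\RS(x,y)|&\geq \kr(x,y)-\sqrt r\,e^{-\hat\omega^2}\norm{w(y)}.\label{eq:printed2}
\end{align}
Both can fail when only $y$ is far from $S$. Let $y=\hat\omega=2$. For $x=-1$ and
$\omega=3$, \eqref{eq:printed1} reads $e^{-5}-e^{-9}\leq e^{-9}+e^{-8}$, that is,
$e^4\leq 2+e$. For $x=0$, \eqref{eq:printed2} reads $0\geq e^{-4}-e^{-8}$. In this
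case $w(y)$ should be replaced by $w(x)$, which is what the symmetry argument in
\cite{CCX} actually gives. We prove the inequalities in that form. The conclusions
stated with $\Gamma_2$, and Theorem~3.7 of \cite{CCX}, need no change.

\paragraph{Variance bounds do not suffice}
One might hope to obtain the large bandwidth estimate from
$|\RS(x,y)|\leq\sqrt{\Var(x)\Var(y)}$. In the example, \cite[Theorem~3.7]{CCX}
gives
\[
|\RS(x,y)|\leq(1+e^{-y^2})\sqrt{2/e}\;|x|,
\]
whereas $\sqrt{\Var(x)\Var(y)}\sim\sqrt2\,|x|$ as $x\to0$ and $y\to\infty$. So this
approach misses the theorem by a factor tending to $\sqrt e$, even if the exact
variances are used.

\section{Theoretical Analysis}
\label{sec:theory}
We regard $\RS(x,y)$ as the error at $y$ in interpolating $\kr(x,\cdot)$ on $S$.
Subtracting $\kr(s,\cdot)$ with $s\in S$ does not change this error. We subtract
nothing for small bandwidth, and use the nearest $s$ for large bandwidth.

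\begin{theorem}
\label{thm:main}
Let $\rho>0$, $x,y\in\mathbb{R}^d$ and $\delta=\dist(x,S)$. Then
\begin{align}
|\RS(x,y)-\kr(x,y)|&\leq\Lambda(y)\,e^{-\delta^2/(2\rho^2)},\label{eq:small}\\
|\RS(x,y)|&\leq\bigl(1+\Lambda(y)\bigr)\frac{\delta}{\rho\sqrt e}.\label{eq:large}
\end{align}
\end{theorem}

\begin{proof}
For $g:\mathbb{R}^d\to\mathbb{R}$, put $Eg=g(y)-\sum_j w_j(y)g(s_j)$. The triangle
inequality gives
\begin{equation}
\label{eq:key}
|Eg-g(y)|\leq\Lambda(y)\max_{j}|g(s_j)|.
\end{equation}
For $g=\kr(x,\cdot)$ we have $Eg=\RS(x,y)$, and \eqref{eq:key} is \eqref{eq:small}.

Now take $g=\kr(x,\cdot)-\kr(s,\cdot)$, where $s\in S$ and $\norm{x-s}=\delta$.
Again $Eg=\RS(x,y)$, because $E\kr(s,\cdot)=0$ is one row of the system
$K_{SS}w(y)=K_{Sy}$. For every $z$, the distances $\norm{x-z}$ and $\norm{s-z}$
differ by at most $\delta$. Moreover
$\rho|\varphi'(\rho u)|=ue^{-u^2/2}\leq e^{-1/2}$ for $u\geq0$, since
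$u^2\leq e^{u^2-1}$. Hence $|g|\leq\delta/(\rho\sqrt e)$ everywhere, and
\eqref{eq:key} gives \eqref{eq:large}.
\end{proof}

The theorems of \cite{CCX} now follow by substitution, as the next two subsections
show.

\subsection{Small Bandwidth Case}
\label{sub:small}
The upper and lower bounds for this regime are the two sides of \eqref{eq:small}.

\begin{corollary}[{\cite[Theorems~3.3 and~3.5]{CCX}}]
\label{cor:small}
Let $\hat\omega>0$. Suppose that either
\[
\dist(x,S)\geq\sqrt2\hat\omega\rho\ \text{ and }\ B\geq\Lambda(y),
\qquad\text{or}\qquad
\dist(y,S)\geq\sqrt2\hat\omega\rho\ \text{ and }\ B\geq\Lambda(x).
\]
Then, for $\omega>0$ and $c\geq0$,
\begin{align*}
|\RS(x,y)|&\leq e^{-\omega^2}+Be^{-\hat\omega^2}
 &&\text{if }\norm{x-y}\geq\sqrt2\omega\rho,\\
|\RS(x,y)|&\geq \kr(x,y)-Be^{-\hat\omega^2},\\
|\RS(x,y)|&\geq \frac1{1+c}-Be^{-\hat\omega^2}
 &&\text{if }\norm{x-y}\leq\rho\sqrt{2\ln(1+c)}.
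\end{align*}
One may take $B=\sqrt r\,\norm{w(y)}$ in the first case, $B=\sqrt r\,\norm{w(x)}$
in the second, and $B=\sqrt r\,\Gamma_2$ in both.
\end{corollary}

\begin{proof}
By \eqref{eq:small}, applied to $(x,y)$ or to $(y,x)$, the number $\RS(x,y)$ is
within $Be^{-\hat\omega^2}$ of $\kr(x,y)>0$. The two conditions on $\norm{x-y}$ say
that $\kr(x,y)\leq e^{-\omega^2}$ and $\kr(x,y)\geq1/(1+c)$, respectively. The
listed values of $B$ are admissible by \eqref{eq:norms}.
\end{proof}

\subsection{Large Bandwidth Case}
\label{sub:large}
The estimate for this regime is a weakening of \eqref{eq:large}.

\begin{corollary}[{\cite[Theorem~3.7]{CCX}}]
\label{cor:large}
For all $\rho>0$ and $x,y\in\mathbb{R}^d$,
\[
|\RS(x,y)|\leq\min\left[
\bigl(1+\sqrt r\,\norm{w(y)}\bigr)\frac{\dist(x,S)}{\rho\sqrt e},\;
\bigl(1+\sqrt r\,\norm{w(x)}\bigr)\frac{\dist(y,S)}{\rho\sqrt e}\right].
\]
\end{corollary}

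\begin{proof}
Apply \eqref{eq:large} to $(x,y)$ and to $(y,x)$, and use \eqref{eq:norms}.
\end{proof}

All three estimates are now proved. The rest of the section is supplementary.

\subsection{Comparison with the original proofs and bounds}
\label{sub:compare}
The proofs in \cite{CCX} are already elementary. For small bandwidth, our argument
differs from theirs only in pairing the $1$-norm with the maximum norm and in
treating both bounds at once. The main saving is that large bandwidth no longer
needs an argument of its own. Since we subtract two prior kernels before
interpolating, the posterior covariance is never differentiated. The gradients in
$\mathbb{R}^d$, the $r\times d$ Jacobian, its spectral norm and the multivariable
mean value inequality all drop out. Of the two preparatory results
\cite[Theorem~3.1 and Lemma~3.2]{CCX}, what remains is one row of the system
defining $w$ and the slope of the scalar function $\varphi$.

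The shorter argument also loses less. If $y$ is an observation nearest to $x$, then
$w(y)$ is a coordinate vector and $\RS(x,y)=0$, so \eqref{eq:small} is an equality.
There the constant $\sqrt r\,\norm{w(y)}$ is too large by the factor $\sqrt r$. The
same gain appears in the uniform constants: Corollary~\ref{cor:small} allows
$B=\Gamma_1$, which tends to $1$ as $\rho\to0$, while $\sqrt r\,\Gamma_2$ tends to
$\sqrt r$. These limits are stated in \cite[Proposition~3.4]{CCX}. They require a
bound that is uniform in $y$, so we supply one.

\begin{proposition}
For fixed $S$ and $1\leq p\leq\infty$, we have $\Gamma_p\to1$ as $\rho\to0$.
\end{proposition}

\begin{proof}
Choose $q>0$ so that the open balls of radius $q$ about the points of $S$ are
disjoint. Every $y$ lies in at most one of them, so
$\norm{K_{Sy}}_1\leq1+(r-1)e^{-q^2/(2\rho^2)}$. Since $\norm{w(s_1)}_p=1$,
\[
1\leq\Gamma_p\leq\Gamma_1\leq
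\norm{K_{SS}^{-1}}_1\bigl(1+(r-1)e^{-q^2/(2\rho^2)}\bigr).
\]
The right-hand side tends to $1$ because $K_{SS}\to I$.
\end{proof}

On the diagonal, \eqref{eq:small} gives
\[
\Var(x)\geq1-\Gamma_1\exp\left(-\frac{\dist(x,S)^2}{2\rho^2}\right),
\]
which implies \cite[Corollary~3.6]{CCX}. Replacing $\Gamma_1$ by its limit yields
the small bandwidth variance indicator of \cite[Section~3.5]{CCX}, without the
further step of setting $r=1$ that is taken there.

\subsection{Noisy observations and non-Gaussian covariance}
\label{sub:noise}
Noise and the exponential covariance are studied empirically in \cite{CCX}, and
their analysis is left for later work. The proof of Theorem~\ref{thm:main} covers
both.

\begin{proposition}
\label{prop:general}
Let $\kappa(x,y)=\psi(\norm{x-y})$ with $\psi:[0,\infty)\to[0,\infty)$
nonincreasing, and let $\mu(h)=\sup_{|a-b|\leq h}|\psi(a)-\psi(b)|$. Form the
matrices $K_{UV}$ from $\kappa$, let $\tau\geq0$ be such that $K_{SS}+\tau^2I$ is
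invertible, and put
\[
w=(K_{SS}+\tau^2I)^{-1}K_{Sy},\qquad R(x,y)=\kappa(x,y)-K_{xS}w.
\]
If $s_i$ is an observation nearest to $x$ and $\delta=\norm{x-s_i}$, then
\[
|R(x,y)-\kappa(x,y)|\leq\norm{w}_1\psi(\delta),\qquad
|R(x,y)-\tau^2w_i|\leq(1+\norm{w}_1)\mu(\delta).
\]
\end{proposition}

\begin{proof}
Define $E$ with these weights, so that \eqref{eq:key} holds with $\norm{w}_1$ in
place of $\Lambda(y)$. The choice $g=\kappa(x,\cdot)$ gives the first bound. Row
$i$ of the system for $w$ reads $E\kappa(s_i,\cdot)=\tau^2w_i$. Thus
$g=\kappa(x,\cdot)-\kappa(s_i,\cdot)$ satisfies $Eg=R(x,y)-\tau^2w_i$ and
$|g|\leq\mu(\delta)$, which gives the second.
\end{proof}

For the exponential covariance, $\psi(t)=e^{-t/\rho}$ and
$\mu(\delta)=1-e^{-\delta/\rho}$. The second bound is then attained for $r=1$,
$\tau=0$ and $x=y$, where both sides equal $1-e^{-2\delta/\rho}$.

\section{Conclusion}
\label{sec:conclusion}
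The three posterior covariance estimates of \cite{CCX}, with the interchange of
variables noted in Section~\ref{sec:prelim}, follow from the single inequality
\eqref{eq:key}. The two regimes differ only in the function to which it is applied.
The decay of the kernel gives the small bandwidth estimates, and its modulus of
continuity gives the large bandwidth estimate. As in \cite{CCX}, the constants
depend on the weights $w$. The dependence is now through the Lebesgue function,
which never exceeds the original constant and can be smaller by a factor $\sqrt r$.

\end{document}
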